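# PRIVACY PRESERVING LOW-RANK REGRESSION BY RANDOM PROJECTION ALONE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Frank-Wolfe methods for low-rank regression build their output from *atoms*, each obtained by passing a random vector through a function of the gradient matrix. We ask whether this random vector can make the atoms differentially private with no added noise. For the power method it can, but at a high price: with $N$ agents in dimension $d$, the best achievable error is of order $\log d/\log N$. We then construct a different random projection which is optimal among all private algorithms, up to logarithms, for two problems. When single matrix entries are protected, it finds a top eigenvector with additive error $\tilde{\mathcal O}(\sqrt\mu/\epsilon)$, where $\mu$ is the coherence of that eigenvector alone. Unlike earlier bounds of this order, ours assumes nothing about the spectrum. When whole agents with spectrally bounded gradients are protected, it solves smooth low-rank regression with excess loss $\tilde{\mathcal O}((\sqrt d/(N\epsilon))^{2/3})$.

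***Index Terms*—** differential privacy, low-rank regression, matrix coherence, power method, random projection

## 1. INTRODUCTION

Low-rank models are often fitted to sensitive data, such as ratings, that belong to many agents. The fast DeFW algorithm of Wai, Scaglione, Lafond and Moulines [1] fits such a model as an average of rank-one atoms. Each atom comes from a few power iterations started at a Gaussian vector. The algorithm is described in [1] as privacy preserving because only random projections of the data are shared. No formal privacy statement is made there, and convergence is proved under a spectral gap assumption.

Our aim is to find out how much privacy a random projection can supply. The product of a gradient with a *known* vector is a deterministic function of the data, so the random start must be kept secret. We therefore consider an observer who sees the atoms, and hence the model, but not the computation that produces them. Three results follow.

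- The power method is private if it is stopped early. However, reaching error $\alpha$ then takes $d^{\Omega(1/\alpha)}$ agents, however its shift and length are tuned to the spectrum (Proposition 1).
- A random projection of a doubly regularized solution is private at a much lower cost. The cost depends on how far one data change moves a *gradient-vector product*, rather than the whole gradient (Theorem 1).
- This gives gap-free private eigenvectors (Theorem 2) and private regression (Corollary 1). The top-eigenvector and regression bounds are tight up to logarithms (Theorem 3).

*Notations* — We write $\langle A,B\rangle=\mathrm{Tr}(A^\top B)$. The operator, Frobenius and trace norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_{\sigma,1}$, and $\lambda_t(A)$ is the $t$th largest eigenvalue. Throughout, $d\ge8$, $0<\epsilon\le1$ and $0<\delta\le1/e$. We set

$$\ell:=\log(1/\delta),\qquad \Gamma_k:=\sqrt{\ell\max\{k,\ell\}}\,/\,\epsilon .$$

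The notation $\tilde{\mathcal O}$ hides powers of $\ell$ and $\log d$. The *coherence* of a $d\times r$ matrix $U$ with orthonormal columns is $(d/r)\max_i\|U^\top e_i\|^2$.

### 1.1. Related Works

Blocki et al. [2] showed that a Gaussian projection of a matrix with large singular values is private. The technique closest to ours is that of Eliáš et al. [3], who release a Gaussian projection of the solution of a log-det regularized semidefinite program. We add a second regularizer, the matrix entropy, and show that the two stabilizing effects multiply. The resulting balance is analogous to that of the regularized exponential mechanism [4, 5], which would here sample in dimension of order $d^2$ instead of $d$. Random projections of entropy-regularized solutions appear, without privacy, in [6].

For the top eigenvector, adding Gaussian noise to the matrix gives error $\tilde{\mathcal O}(\sqrt d/\epsilon)$ [7]. Noisy power methods [8, 9] replace $d$ by the coherence of the whole eigenbasis, under spectral decay or gap conditions; see [10] for a decentralized version. Hardt and Roth [8] also prove a lower bound of order $\sqrt\mu$. Recently d'Orsi and Novikov [11] obtained a bound that involves only the coherence of the leading eigenvectors. It controls the subspace angle and is inversely proportional to the gap. The works [12, 13] protect rows of a data matrix, and the gap-free result [14] is for Gaussian data.

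With no gap and only the top eigenvector incoherent, the best bound we can extract from earlier work is $\tilde{\mathcal O}(\min\{\mu,\sqrt d\}/\epsilon)$, the first term by adapting [3]. At $\mu=\sqrt d$, Theorem 2 improves this from $d^{1/2}$ to $d^{1/4}$.

Private Frank-Wolfe methods are studied in [15, 16], and the exponent $2/3$ appears in [15]. For spectrally bounded gradients, the general methods [5, 15] give excess loss $\tilde{\mathcal O}(d/(N\epsilon))$, which needs about $d/\epsilon$ agents to be informative. Corollary 1 needs about $\sqrt d/\epsilon$.

## 2. LOW-RANK REGRESSION WITH SECRET RANDOM STARTS

As in [1, Eq. (6)], with the radius scaled to one, we consider

$$\min_{\theta\in\mathcal C}F_D(\theta),\qquad \mathcal C:=\{\theta\in\mathbb R^{d\times d}:\ \theta\succeq0,\ \mathrm{Tr}\,\theta=1\},\tag{1}$$

where $D$ denotes the data. Two notions of neighboring data will be used.

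- *Agent level.* $F_D=N^{-1}\sum_{i=1}^Nf_i$, where each $f_i$ is convex and $\|\nabla f_i\|_{\rm op}\le1$ on $\mathcal C$. Neighbors differ in one $f_i$.
- *Entry level.* $F_D(\theta)=-\langle A,\theta\rangle$ for a symmetric matrix $A$. Neighbors differ by at most one in a single entry and its mirror image. This is the eigenvector step [1, Eq. (9)] for matrix completion, where one rating affects one such pair of gradient entries.

An algorithm is $(\epsilon,\delta)$-*private* if $\mathbb P_D(E)\le e^\epsilon\mathbb P_{D'}(E)+\delta$ for all neighbors $D,D'$ and all output events $E$.

An atom is $aa^\top$ with $a=x/\|x\|$, where $x=\theta^{1/2}g$ and $g$ is a secret random vector. If $g$ is standard Gaussian, then $x\sim\mathcal N(0,\theta)$. For $\theta\in\mathcal C$ we also use the law $\tilde{\mathcal N}(\theta)$, which has density $\|x\|^2$ with respect to $\mathcal N(0,\theta)$. It makes the atom unbiased:

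$$\mathbb E\,aa^\top=\theta\quad\text{if }x\sim\tilde{\mathcal N}(\theta).\tag{2}$$

This is the real version of the Scrooge ensemble [17]. To sample it, choose an eigenvector of $\theta$ with probability equal to its eigenvalue, and give that coordinate of $g$ a symmetric $\chi_3$ law.

For $\theta,\theta'\succ0$, let $J(\theta,\theta'):=\langle\theta^{-1}-\theta'^{-1},\theta'-\theta\rangle$. The Gaussian half of the next lemma is a standard calculation (cf. [2, 3]).

**Lemma 1** *Let $x_1,\dots,x_k$ be drawn in turn. Suppose that for all neighbors $D,D'$ and every past, $x_t$ has law $\mathcal N(0,\theta_t)$ under $D$ and $\mathcal N(0,\theta_t')$ under $D'$, with $J(\theta_t,\theta'_t)\le1/(32\Gamma_k^2)$. Then $(x_1,\dots,x_k)$ is $(\epsilon,\delta)$-private. The same holds for $\tilde{\mathcal N}$ when all traces equal one.*

*Proof:* Fix a step and its past. Let $(1+y_i,v_i)$ be the eigenpairs of $\theta^{1/2}\theta'^{-1}\theta^{1/2}$, so that $J=\sum_iy_i^2/(1+y_i)$. As $J\le1/32$, we have $y_i\le1$ and $\sum_i y_i^2\le2J$. With $q:=2\ell/\epsilon\ge2$, it follows that $|qy_i|\le1/2$.

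Write $x=\theta^{1/2}\sum_i g_iv_i$. The weight $\|x\|^2$ cancels in the likelihood ratio, so for both laws the privacy loss is

$$L=\tfrac12\textstyle\sum_i\big(y_ig_i^2-\log(1+y_i)\big).$$

We use $\log(1+y)\ge y/(1+y)$, and $-\log(1-z)\le z+z^2$ for $|z|\le1/2$. Under the Gaussian law they give

$$Z:=\mathbb Ee^{qL}=\textstyle\prod_i(1+y_i)^{-q/2}(1-qy_i)^{-1/2}\le e^{qJ/2+q^2J}.$$

Under $\tilde{\mathcal N}(\theta)$, the expectation equals $Z\sum_ib_i/(1-qy_i)$ with $b_i=v_i^\top\theta v_i$. The two trace conditions read $\sum_i b_i=\sum_i b_i/(1+y_i)=1$. Hence $\sum_i b_iy_i=\sum_i b_iy_i^2/(1+y_i)\le J$. Since $1/(1-z)\le1+z+2z^2$ for $|z|\le1/2$, the extra factor is at most $1+qJ+4q^2J$.

In both cases $\mathbb Ee^{qL}\le e^{6q^2J}\le e^{\ell/k}$. By Markov's inequality, the total loss over $k$ steps exceeds $\epsilon$ with probability at most $e^{\ell-q\epsilon}=\delta$. This implies privacy. **Q.E.D.**

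## 3. MAIN RESULTS

### 3.1. The Power Method

Take linear losses $f_i(\theta)=-\langle M_i,\theta\rangle$ with $\|M_i\|_{\rm op}\le1$, and let $M=N^{-1}\sum_iM_i$. The iteration [1, Eq. (10)], with a shift $s$ as allowed by [1, Eq. (5)], returns

$$a=(M+sI)^Pg\,/\,\|(M+sI)^Pg\|,\qquad g\sim\mathcal N(0,I).\tag{3}$$

Its *error* is $\lambda_1(M)-\mathbb E\,a^\top Ma$.

**Proposition 1** *At the agent level:*

- *If $s=3$ and $1\le P\le\log_8\big(N\epsilon/(6\ell\sqrt d)\big)$, then (3) is $(\epsilon,\delta)$-private and has error $\mathcal O(\log d/P)$.*
- *Let $s$ and $P$ be any functions of the spectrum of $M$. If the atom (3) is $(\epsilon,\delta)$-private, then on some input its error is at least $\log(d-3)/(8\log(12Nd))$.*

For $N\ge(d\ell/\epsilon)^2$, the best private error of (3) is therefore $\Theta(\log d/\log N)$.

*Proof:* The covariance $\theta=(M+3I)^{2P}$ satisfies $\theta\succeq4^PI$. Between neighbors it moves by at most $2P\cdot4^{2P-1}\cdot2/N$ in operator norm. Thus

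$$\sqrt J\le4^{-P}\|\theta-\theta'\|_F\le\sqrt d\,8^P/N\le\epsilon/(6\ell),$$

and Lemma 1 applies with $k=1$. On a positive definite matrix, $P$ power steps from a Gaussian start have expected relative error $\mathcal O(\log d/P)$ [18]. This proves the first claim.

For the second, put $\alpha=\log(d-3)/(4\log(12Nd))\le1/4$, and give every agent

$$M=\mathrm{diag}\big(\tfrac12,\,0,\,-\tfrac12,\,\tfrac12-\alpha,\dots,\tfrac12-\alpha\big).$$

It suffices to show $\mathbb E\,(e_1^\top a)^2\le1/2$, for then the error is at least $\alpha/2$. Let $\varphi(z)=|z+s|^P$. If $s<0$ or $P=0$, the claim follows from $\varphi(-\frac12)\ge\varphi(\frac12)$.

Otherwise let $\rho=\varphi(0)/\varphi(\frac12)$. Rotate $M$ by the angle $1/N$ in the plane of $e_1,e_2$ to obtain $M'$, which has the same spectrum. It is a neighbor of $M$, because $M_1'=M+N(M'-M)$ has norm at most one.

Project $a$ onto this plane. The tangent of its angle to the top eigendirection is $\rho$ times a Cauchy variable. Let $E$ be the event that the projection is within angle $1/(2N)$ of the line through $e_1$. Then $\mathbb P_M(E)\ge1-2\rho N$ and $\mathbb P_{M'}(E)\le2\rho N$. Privacy forces $\rho\ge1/(12N)$.

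Since $\log\varphi$ is concave on $[0,\frac12]$,

$$\varphi(\tfrac12)^2/\varphi(\tfrac12-\alpha)^2\le(12N)^{4\alpha}\le d-3 .$$

Hence $(e_1^\top a)^2\le g_1^2/(g_1^2+\bar g)$, where $\bar g$ is the average of $g_4^2,\dots,g_d^2$. By convexity in $\bar g$, the expectation is at most $\mathbb E[g_1^2/(g_1^2+g_4^2)]=1/2$. **Q.E.D.**

The power method thus leaks through eigenvectors far below the top. In order to damp the nearby ones, it damps these so strongly that their orientation is exposed.

### 3.2. The Regularized Projection

Let $\mathcal K\subseteq\mathcal C$ be a closed convex set that does not depend on the data and contains a positive definite matrix. We measure sensitivity as follows.

**H1** *Each $F_D$ is convex and continuously differentiable on $\mathcal C$. For all neighbors $D,D'$ and all $\theta,\theta'\in\mathcal K$, the symmetric matrix $H=\nabla F_D(\theta)-\nabla F_{D'}(\theta)$ satisfies $\langle H^2,\theta'\rangle\le\Delta^2$.*

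Note that $\langle H^2,\theta'\rangle=\mathbb E\|Hx\|^2$ for $x\sim\mathcal N(0,\theta')$. So $\Delta$ is the mean-square sensitivity of a gradient-vector product, the kind of message used in [1].

---
**Algorithm 1** Regularized Projection.

1. **Input**: data $D$, set $\mathcal K$, sensitivity $\Delta>0$, number of atoms $k$.
2. Set $\eta=\Delta\Gamma_k\sqrt{8d/\log d}$ and $\tau=\Delta\Gamma_k\sqrt{8\log d/d}$.
3. Compute, and keep secret,
$$\theta_D=\arg\min_{\theta\in\mathcal K}\ F_D(\theta)+\eta\,\mathrm{Tr}(\theta\log\theta)-\tau\log\det\theta.\tag{4}$$
4. Draw $x_1,\dots,x_k$ independently from $\tilde{\mathcal N}(\theta_D)$, and set $a_t=x_t/\|x_t\|$.
5. **Return**: $a_1,\dots,a_k$ and $\hat\theta=k^{-1}\sum_ta_ta_t^\top\in\mathcal C$.
---

To compare this with (3), take $F_D(\theta)=-\langle M,\theta\rangle$ and $\mathcal K=\mathcal C$. Then $\theta_D=\psi(M+sI)$ for a normalizing shift $s$, where $\psi$ is the inverse function of $z\mapsto\eta\log z-\tau/z$. Near the top of the spectrum $\psi$ grows exponentially, like a power filter with a large shift. Lower down it decays only like a resolvent, which avoids the leak found above.

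**Proposition 2** *Under H1, for any $\eta,\tau>0$ and all neighbors $D,D'$,*

$$J(\theta_D,\theta_{D'})\le\frac{\Delta^2}{4\eta\tau},\qquad F_D(\theta_D)-\min_{\mathcal K}F_D\le\eta\log d+\tau d .\tag{5}$$

*Proof:* Write $\theta=\theta_D$ and $\theta'=\theta_{D'}$. Because of the log-det term, these minimizers are unique and positive definite. The trace is constant on $\mathcal K$, so optimality in (4) reads

$$\langle\nabla F_D(\theta)+\eta\log\theta-\tau\theta^{-1},\,\omega-\theta\rangle\ge0,\quad\forall\,\omega\in\mathcal K.\tag{6}$$

By convexity and (6),

$$F_D(\theta)-F_D(\omega)\le\eta\langle\log\theta,\omega-\theta\rangle+\tau\big(d-\langle\theta^{-1},\omega\rangle\big).$$

Here $\log\theta\preceq0$, $\theta^{-1}\succ0$ and $-\langle\log\theta,\theta\rangle\le\log d$. This gives the second inequality of (5).

For the first, let $V:=\langle\log\theta-\log\theta',\theta-\theta'\rangle$ and $H:=\nabla F_D(\theta)-\nabla F_{D'}(\theta)$. Add (6) at $\omega=\theta'$ to its counterpart for $D'$ at $\omega=\theta$. Using also the monotonicity of $\nabla F_{D'}$, we get

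$$\eta V+\tau J\le\langle\nabla F_D(\theta)-\nabla F_{D'}(\theta'),\theta'-\theta\rangle\le\langle H,\theta'-\theta\rangle.\tag{7}$$

Let $(p_i,u_i)$ and $(p'_j,u'_j)$ be the eigenpairs of $\theta$ and $\theta'$. Then $u_i^\top(\theta-\theta')u_j'=(p_i-p_j')\,u_i^\top u_j'$, and likewise for the logarithms. The logarithmic mean is at most the arithmetic mean, so

$$V=\sum_{i,j}(p_i-p'_j)(\log p_i-\log p_j')(u_i^\top u_j')^2\ \ge\ \sum_{i,j}\frac{2\,\big(u_i^\top(\theta-\theta')u_j'\big)^2}{p_i+p_j'} .$$

The Cauchy-Schwarz inequality and H1 now give

$$\langle H,\theta'-\theta\rangle^2\le V\sum_{i,j}\frac{p_i+p_j'}2\,(u_i^\top Hu_j')^2=V\,\frac{\langle H^2,\theta+\theta'\rangle}{2}\le V\Delta^2 .$$

Inserting this in (7) yields $\tau J\le\Delta\sqrt V-\eta V\le\Delta^2/(4\eta)$. **Q.E.D.**

The log-det term is the one that controls privacy, and it costs $d$ per unit weight. The entropy costs only $\log d$. Since (5) involves the product $\eta\tau$, we pay the geometric mean of the two costs.

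**Theorem 1** *Under H1, Algorithm 1 is $(\epsilon,\delta)$-private. If $F_D$ is $S$-smooth on $\mathcal C$ in the Frobenius norm, then*

$$\mathbb E\,F_D(\hat\theta)-\min_{\mathcal K}F_D\le6\,\Delta\,\Gamma_k\sqrt{d\log d}+\frac{S}{2k}.\tag{8}$$

*Proof:* We have $\eta\tau=8\Delta^2\Gamma_k^2$, so (5) gives $J\le1/(32\Gamma_k^2)$ and Lemma 1 gives privacy. Also $\eta\log d+\tau d=\sqrt{32}\,\Delta\Gamma_k\sqrt{d\log d}$. By (2), $\mathbb E\hat\theta=\theta_D$ and $\mathbb E\|\hat\theta-\theta_D\|_F^2\le1/k$. Smoothness then gives $\mathbb EF_D(\hat\theta)\le F_D(\theta_D)+S/(2k)$. **Q.E.D.**

**Corollary 1** *At the agent level, suppose that the losses are $1$-smooth and that $\nu:=\sqrt d/(N\epsilon)\le1$. With $k=\lceil\nu^{-2/3}\rceil$ atoms, Algorithm 1 is $(\epsilon,\delta)$-private and solves (1) with expected excess loss $\tilde{\mathcal O}(\nu^{2/3})$.*

*Proof:* Since $\|H\|_{\rm op}\le2/N$, H1 holds on $\mathcal K=\mathcal C$ with $\Delta=2/N$. Apply (8). **Q.E.D.**

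For linear losses and $k=1$, (8) gives error $\tilde{\mathcal O}(\sqrt d/(N\epsilon))$, against $\log d/\log N$ for the power method.

### 3.3. Private Eigenvectors without a Spectral Gap

At the entry level, a bound on the diagonal of $\theta$ makes $\Delta$ small. Proposition 2 lets us impose this bound as a constraint, so privacy requires no property of $A$.

---
**Algorithm 2** Gap-Free Private Eigenvectors.

1. **Input**: symmetric $A$, rank $r\le d$, parameter $\mu\ge1$.
2. Set $\eta,\tau$ as in Algorithm 1, with $k=r$ and $\Delta=\sqrt{2r\mu/d}$.
3. **for** $t=1,\dots,r$ **do**
   - Let the columns of $B_t$ be an orthonormal basis of $\{a_1,\dots,a_{t-1}\}^\perp$, chosen by a fixed rule.
   - Let $\mathcal K_t=\{\theta\succeq0:\ \mathrm{Tr}\,\theta=1,\ [B_t\theta B_t^\top]_{ii}\le r\mu/d\ \ \forall i\}$.
   - Let $\theta_t$ solve (4) on $\mathcal K_t$ with the loss $-\langle B_t^\top AB_t,\theta\rangle$.
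   - Draw $x_t\sim\tilde{\mathcal N}(\theta_t)$ and set $a_t=B_tx_t/\|x_t\|$.
4. **Return**: the orthonormal vectors $a_1,\dots,a_r$.
---

**Theorem 2** *Algorithm 2 is $(\epsilon,\delta)$-private at the entry level, over all symmetric matrices. If some choice $(u_1,\dots,u_r)$ of leading eigenvectors of $A$ has coherence at most $\mu$, then*

$$\mathbb E\,a_t^\top Aa_t\ge\lambda_t(A)-9\,\Gamma_r\sqrt{r\mu\log d},\qquad t=1,\dots,r.\tag{9}$$

*For $r=1$, every $A$ and every unit vector $w$ with $d\|w\|_\infty^2\le\mu$ satisfy*

$$\mathbb E\,a_1^\top Aa_1\ge w^\top Aw-9\sqrt{\mu\log d}\,\log(1/\delta)/\epsilon .\tag{10}$$

*Proof:* Fix $t$ and the past. The set $\mathcal K_t$ contains $I/(d-t+1)$, because $r(d-r+1)\ge d$. If $A$ and $A'$ differ at position $(i,j)$, then $(A-A')^2\preceq e_ie_i^\top+e_je_j^\top$. Since $B_tB_t^\top\preceq I$, every $\theta\in\mathcal K_t$ satisfies

$$\big\langle(B_t^\top(A-A')B_t)^2,\theta\big\rangle\le\big\langle(A-A')^2,B_t\theta B_t^\top\big\rangle\le2r\mu/d=\Delta^2 .$$

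So H1 holds in dimension $d-t+1$. Proposition 2 gives $J\le1/(32\Gamma_r^2)$ at every step, and Lemma 1 gives privacy.

Now let $w$ be a unit vector orthogonal to $a_1,\dots,a_{t-1}$ with $\|w\|_\infty^2\le r\mu/d$. Then $B_t^\top ww^\top B_t\in\mathcal K_t$. By (2) and (5),

$$\mathbb E[a_t^\top Aa_t\mid\text{past}]\ge w^\top Aw-6\Delta\Gamma_r\sqrt{d\log d}\ge w^\top Aw-9\Gamma_r\sqrt{r\mu\log d}.$$

For $r=1$ this is (10). For (9), a dimension count gives a unit vector $w\in\mathrm{span}(u_1,\dots,u_t)$ orthogonal to $a_1,\dots,a_{t-1}$. It satisfies $w^\top Aw\ge\lambda_t(A)$, and the coherence assumption gives $\|w\|_\infty^2\le r\mu/d$. **Q.E.D.**

For $r=1$ the coherence need not be known. Give each $\mu\in\{1,2,4,\dots,2^{\lceil\log_2d\rceil}\}$ the score $\max_{\mathcal K_1}\langle A,\theta\rangle-9\Gamma_1\sqrt{\mu\log d}$, which has sensitivity at most one. Selecting $\mu$ by the exponential mechanism [19] uses a further $\epsilon$ of privacy and adds $\mathcal O(\log\log d/\epsilon)$ to the expected error. When the gap is large, the angle bound of [11] is sharper than the one implied by (10). The advantage of (10) is that it holds for every spectrum.

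## 4. LOWER BOUNDS & CONCLUSIONS

We now show that no other private algorithm, with or without added noise, does substantially better. Part (i) below is a version of the lower bound in [8]. Part (ii) uses the fingerprinting method [20] with a conjugate prior, as in [21].

**Theorem 3** *Let $d$ exceed a universal constant, and let $\delta\le\epsilon^2/d^4$.*

*(i) Let $2\le\mu\le d$. For every entry-level $(\epsilon,\delta)$-private algorithm returning a unit vector $a$, there is a matrix $A$ with a top eigenvector of coherence at most $\mu$ such that $\lambda_1(A)-\mathbb E\,a^\top Aa\ge\sqrt\mu/(28\epsilon)$.*

*(ii) Let $\sqrt d\le N\epsilon\le d^2/4096$. For every agent-level $(\epsilon,\delta)$-private algorithm returning $\hat\theta\in\mathcal C$, there are $1$-smooth losses on which its expected excess loss is at least $\nu^{2/3}/200$.*

*Proof:* (i) Let $q=\lfloor\mu\rfloor-1\ge\mu/3$, and form $n=\lfloor d/(q+1)\rfloor$ disjoint stars with $q$ leaves each. Give edge $\{i,j\}$ the weight $\beta y_{ij}$, where $\beta=\lfloor1/\epsilon\rfloor/2$ and the $y_{ij}$ are independent uniform signs. The weighted adjacency matrix $A$ has $\lambda_1=\beta\sqrt q$. A top eigenvector spread equally over the stars has coherence $d/(2n)\le q+1\le\mu$.

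Flipping one sign takes $\lfloor1/\epsilon\rfloor$ neighboring steps. The two output laws therefore satisfy the privacy inequality with parameters $(1,\delta')$, where $\delta'=e\delta/\epsilon$. Apply it to the positive and negative parts of $z_{ij}=2a_ia_j\in[-1,1]$. This gives

$$\mathbb E\,y_{ij}z_{ij}\le\tfrac{e-1}{e+1}\,\mathbb E|z_{ij}|+\delta'\le\tfrac12\mathbb E|z_{ij}|+\delta' .$$

The sum of $|z_{ij}|$ over the edges is at most $\sqrt q$, the top eigenvalue of the unweighted forest. Hence $\mathbb E\,a^\top Aa\le\beta(\sqrt q/2+d\delta')\le3\lambda_1/4$. Finally, $\lambda_1/4\ge\sqrt\mu/(28\epsilon)$.

(ii) Put $\sigma=\nu^{2/3}/4$, $m=\lceil d/2\rceil$ and $h=\lceil4/\sigma\rceil$. The range of $N\epsilon$ gives $1/N\le\sigma^2\le1$ and $\sigma\ge64/d$, so $h\le d-m$. Let $\theta_2$ be the block of $\theta$ in rows $1,\dots,m$ and columns $m+1,\dots,m+h$. As $\theta$ ranges over $\mathcal C$, this block ranges over the ball $\|\theta_2\|_{\sigma,1}\le1/2$ [22, Lemma 1].

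Draw $W\in\mathbb R^{m\times h}$ with independent $\mathcal N(0,\sigma^2-1/N)$ entries. Let $Z_i=W+G_i$, where the $G_i$ are independent standard Gaussian matrices. The average $\bar Z$ then has independent $\mathcal N(0,\sigma^2)$ entries. Set

$$f_i(\theta)=-\frac{\langle Z_i,\theta_2\rangle}{5\sqrt m}\,\mathbf 1\{\|Z_i\|_{\rm op}\le5\sqrt m\}+\frac12\|\theta_2\|_F^2 .$$

These losses are convex and $1$-smooth, with $\|\nabla f_i\|_{\rm op}\le1$. By Gaussian concentration, each indicator vanishes with probability at most $e^{-m/2}$. Let $F^\circ$ be the average loss without the indicators. Then $\mathbb E\sup_{\mathcal C}|F_D-F^\circ|=\mathcal O(de^{-d/8})$.

The feasible choice $\theta_2=\bar Z/(2\sqrt h\,\|\bar Z\|_F)$ shows that

$$\mathbb E\min_{\mathcal C}F^\circ\le-\frac{\mathbb E\|\bar Z\|_F}{10\sqrt{mh}}+\frac1{8h}\le-\frac{\sigma}{15}+\frac\sigma{32}\le-\frac\sigma{30}.\tag{11}$$

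Next we bound what a private algorithm can achieve. Let $y^2=\mathbb E\|\hat\theta_2\|_F^2$ and $T_i=\langle\hat\theta_2,G_i\rangle$. Define $T_i'$ with the same $G_i$, but with the output of a run in which $Z_i$ is redrawn given $W$. Then $\mathbb ET_i'=0$, $\mathbb E|T_i'|\le y$ and $\mathbb ET_i^2+\mathbb ET_i'^2\le d^2/2$.

Let $p,p'$ be the laws of $T_i,T_i'$. By privacy, $p-p'$ is the sum of two signed measures. One is bounded in absolute value by $2\epsilon p'$. The other is bounded by $p+p'$ and has total variation norm at most $2\delta$. Cauchy-Schwarz therefore gives

$$\mathbb ET_i\le2\epsilon y+d\sqrt\delta\le\epsilon(2y+1/d).$$

Gaussian conditioning gives $\bar Z-\mathbb E[W\mid Z_1,\dots,Z_N]=\bar Z/(N\sigma^2)$. Consequently

$$\mathbb E\langle\hat\theta_2,\bar Z\rangle=N\sigma^2\,\mathbb E\langle\hat\theta_2,\bar Z-W\rangle\le N\sigma^2\epsilon\,(2y+1/d).$$

Let $\kappa=N\epsilon\sigma^2/(5\sqrt m)\le\sigma^2/(3\nu)$. Using $\sigma^3=\nu^2/64$ and $\nu^{-1/3}\le\sqrt d$, we obtain

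$$\mathbb EF^\circ(\hat\theta)\ge\frac{y^2}2-2\kappa y-\frac\kappa d\ge-2\kappa^2-\frac\kappa d\ge-\frac\sigma{288}-\frac{\sigma}{12\sqrt d}.$$

Comparing with (11), the expected excess loss is at least $\sigma/50$ for large $d$. In both parts, some fixed input does at least as badly as the average. **Q.E.D.**

In summary, a secret random vector is enough to make low-rank regression private at the optimal rate up to logarithms, provided it is passed through a suitable matrix. The same construction removes the spectral gap from coherence-based private eigenvector computation.

Our guarantees concern the released atoms. Problem (4) is a convex program that we assume is solved exactly and out of the observer's view, so the results do not protect the gossip messages of [1]. A fast decentralized implementation remains open. So do the exact logarithmic factors and the optimal dependence on $r$ in (9).
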